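\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{fullpage}

\DeclareMathOperator{\Top}{Top}
\newtheorem{theorem}{Theorem}[section]
\numberwithin{equation}{section}

\begin{document}
\title{A short proof of guaranteed sparse recovery by Partial Inversion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Partial Inversion (PartInv) is a greedy method for recovering a sparse vector
when the columns of the sensing matrix may be strongly correlated. Chen, Divekar
and Needell gave conditions under which it recovers a $K$-sparse vector within
$K$ iterations, arguing that every iteration gains a support index and loses
none. Here we observe that under the same conditions the initialization already
selects the whole support. This gives a short, self-contained proof of their
theorem, and shows that one iteration is enough.
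\end{abstract}

\section{Introduction}

Consider a camera that records a blurred and subsampled copy of a scene. If the
scene has a sparse vector $c$ of wavelet coefficients, then restoring it amounts
to finding $c$ from $y=\Phi c$, where the columns of $\Phi$ are blurred and
subsampled wavelets. Overlapping wavelets can give nearly parallel columns,
which puts the problem beyond the reach of guarantees that ask every small set
of columns to be nearly orthonormal~\cite{CT,CoSaMP}.

Divekar and Needell~\cite{DN} proposed Partial Inversion (PartInv) for such
matrices. Chen, Divekar and Needell~\cite[Thm.~3.1]{CDN} then gave conditions
under which it recovers a vector with $K$ nonzero entries in at most $K$
iterations. Their proof, the only earlier one we know of, follows the selected
index set from one iteration to the next. The method starts from the largest
entries of $\Phi^*y$. Taken alone, this step is the classical thresholding
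algorithm, which is analyzed by showing that each entry on the support is larger
in magnitude than each entry off it~\cite{BEE,FR,KAT}.

{\bf Contribution.} We show that this classical comparison succeeds under the
hypotheses of~\cite{CDN}, with their constants unchanged. One inequality about a
single column of $\Phi$ places the whole support in the initial index set, and
the first least squares solve then returns $c$. No estimate for a partially
recovered support is needed. The proof uses only the Cauchy--Schwarz inequality
and basic properties of the pseudoinverse. It also lowers the iteration count
from $K$ to one, and shows that one of the four assumptions on $\Phi$ can be
removed.

{\bf Organization.} Section~\ref{sec:corr} explains which correlations matter
for thresholding. Section~\ref{sec:partinv} states the algorithm and the
theorem, and compares the two proofs. Section~\ref{sec:conc} draws conclusions,
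and the complete proof is in the appendix.

\section{Correlation Structure}\label{sec:corr}

Let $\phi_1,\dots,\phi_N$ be the columns of $\Phi\in\mathbb{C}^{M\times N}$, and
let $T$ be the support of $c\in\mathbb{C}^N$. For an index set $I$, we write
$\Phi_I$ and $c_I$ for the corresponding column submatrix and subvector. The
$j$th entry of $\Phi^*y$ is
\begin{equation}\label{eq:proxy}
\phi_j^*y=\|\phi_j\|_2^2\,c_j+\phi_j^*\Phi_{T\setminus\{j\}}c_{T\setminus\{j\}},
\end{equation}
whether or not $j\in T$. The first term carries the coefficient, and the second
is interference from the rest of the support.

A standard way to bound the interference, for unit columns, is through the
coherence $\mu=\max_{i\ne j}|\phi_i^*\phi_j|$. It leads to the sufficient
condition $(2K-1)\mu\max_{j\in T}|c_j|<\min_{j\in T}|c_j|$ for thresholding
(see~\cite[Thm.~4]{BEE} and~\cite[Ch.~5]{FR}). We cannot use that result,
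because the hypotheses of~\cite{CDN} permit $\mu=1$. However, a correlation
between two columns outside $T$ never appears in~\eqref{eq:proxy}, so it does no
harm to the selection. It can matter in the least squares step, where the
selected columns may be dependent.

For example, take $\Phi=[\,e_1\ e_2\ e_3\ e_3\ e_4\ e_5\,]$, where the $e_i$ are
the standard basis vectors of $\mathbb{C}^5$, and $c=(1,1,0,0,0,0)$. Then
$\mu=1$ and yet $\Phi^*y=c$. Keeping four largest entries may give
$I=\{1,2,3,4\}$, which contains $T$, but for which $\Phi_I$ has rank three.

\section{Partial Inversion}\label{sec:partinv}

Let $y=\Phi c$ with $|T|\le K$. As in~\cite{CDN}, the algorithm keeps $L$
indices at a time, where $1\le K\le L$. Write $\Top_L(v)$ for the indices of $L$
entries of $v$ of largest magnitude, with ties broken arbitrarily. We use
$\|\cdot\|$ for the spectral norm and $\dagger$ for the Moore--Penrose
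pseudoinverse. Whatever the rank of $\Phi_I$, the matrix
\[
P_I=\Phi_I\Phi_I^\dagger
\]
is the orthogonal projector onto its column span, and if $\Phi_Iu=y$ is
solvable then $\Phi_I^\dagger y$ is the solution of least $\ell_2$ norm.

Algorithm~\ref{alg} restates PartInv in this notation. An iteration is one pass
through the loop, and any stopping rule is consulted after a pass.

\begin{algorithm}[htbp]
\caption{PartInv~\cite{DN,CDN}, with input $\Phi$, $y$, $L$ and output $\hat c$}
\label{alg}
\begin{algorithmic}[1]
\STATE $I^{(0)}\leftarrow\Top_L(\Phi^*y)$
\FOR{$k=0,1,2,\dots$}
\STATE $\hat c_{I^{(k)}}\leftarrow\Phi_{I^{(k)}}^\dagger y$
\STATE $r\leftarrow y-\Phi_{I^{(k)}}\hat c_{I^{(k)}}$
\STATE $\hat c_j\leftarrow\phi_j^*r$ for each $j\notin I^{(k)}$
\STATE $I^{(k+1)}\leftarrow\Top_L(\hat c)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

The hypotheses below are those of~\cite[Thm.~3.1]{CDN}, and the last sentence is
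the conclusion of that theorem.

\begin{theorem}\label{main}
Fix $0<\delta\le\frac{1}{3\sqrt K}$ and $1\le A<\sqrt L$. Suppose that the
$K$-sparse vector $c\in\mathbb{C}^N$, with support $T$, and the matrix $\Phi$
obey
\begin{align}
|c_j|&\ge3\delta\|c\|_2 &&\text{for all } j\in T,\label{h:c}\\
\|\Phi_{T_1}^*\Phi_{T_1}c_{T_1}\|_2&\ge(1-\delta)^2\|c_{T_1}\|_2
   &&\text{for all } T_1\subseteq T,\label{h:low}\\
\|\Phi_I\|&\le A &&\text{for all } |I|\le L,\label{h:up}\\
\|\Phi_I^\dagger\|&\le A &&\text{for all } |I|\le L,\label{h:pinv}\\
\|P_I\Phi_{T\setminus I}\|&\le\delta/A &&\text{for all } |I|\le L.\label{h:proj}
\end{align}
Then $T\subseteq I^{(0)}$, and $\hat c=c$ after the first iteration and after
every later one. In particular, PartInv recovers $c$ exactly within $K$
iterations.
\end{theorem}

\noindent{\bf Remarks.}

{\bf 1.} The proof uses~\eqref{h:low} and~\eqref{h:up} only for single columns.
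It never uses~\eqref{h:pinv} or the bound $A<\sqrt L$, so both can be deleted
from the statement.

{\bf 2.} The proof in~\cite{CDN} obtains two operator bounds from a singular
value decomposition, and then treats three cases according to how $I^{(k)}$
meets $T$. In the main case it estimates four blocks of $\hat c$ to show that
$I^{(k)}\cap T$ grows. Theorem~\ref{main} shows that only the easy case
$T\subseteq I^{(k)}$ ever occurs. Our upper bound on $|\phi_j^*y|$ off the
support also appears within Case~2 of that proof. The shortcut comes from
pairing it with a lower bound on \emph{each} entry on the support.
In~\cite{CDN} the unselected support entries are bounded below only in $\ell_2$
norm, which yields one large entry per iteration.

{\bf 3.} As written, the argument in~\cite{CDN} assumes $K>3$ at its inequality
(A.2). Its equation (A.1) uses $\Phi_I^\dagger\Phi_Ic_I=c_I$, which needs
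justification when the columns of $\Phi_I$ are dependent, as Remark~2 of that
paper allows. The proof below covers every $K$ and every rank. Both situations
do arise: the example of Section~\ref{sec:corr} meets all the hypotheses with
$K=2$, $L=4$, $A=\sqrt2$ and $\delta=1/(3\sqrt2)$.

{\bf 4.} Step~1 of the proof treats each index separately. Thus
if~\eqref{h:c} holds for only some $j\in T$, each of those indices still
outranks every index outside $T$, and so belongs to $I^{(0)}$ (compare Remark~1
of~\cite{CDN}).

\section{Conclusion and Future Work}\label{sec:conc}

The recovery guarantee of~\cite{CDN} follows from one thresholding step and one
least squares solve. Its hypotheses therefore describe a regime in which the
later iterations of PartInv have nothing left to do. A natural next problem is
to prove recovery for coherent matrices under conditions that allow $I^{(0)}$ to
miss part of the support. The step-by-step approach of~\cite{CDN} may well be
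useful there.

\appendix

\section{Proof of Theorem~\ref{main}}

For $j\in T$, condition~\eqref{h:low} with $T_1=\{j\}$ reads
$\|\phi_j\|_2^2|c_j|\ge(1-\delta)^2|c_j|$. Since $\delta\le1/3$, we get
\begin{equation}\label{eq:col}
\|\phi_j\|_2\ge1-\delta\ge\tfrac23\qquad\text{for all } j\in T.
\end{equation}

\subsection*{Step 1: $T\subseteq I^{(0)}$}

Let $j$ be any index. Since $\phi_j^*=\phi_j^*P_{\{j\}}$, the
identity~\eqref{eq:proxy} and condition~\eqref{h:proj} with $I=\{j\}$ give
\begin{equation}\label{eq:key}
\bigl|\phi_j^*y-\|\phi_j\|_2^2\,c_j\bigr|
=\bigl|\phi_j^*P_{\{j\}}\Phi_{T\setminus\{j\}}c_{T\setminus\{j\}}\bigr|
\le\frac{\delta}{A}\,\|\phi_j\|_2\,\|c_{T\setminus\{j\}}\|_2 .
\end{equation}
If $j\notin T$, then $c_j=0$, and $\|\phi_j\|_2\le A$ by~\eqref{h:up}, so
$|\phi_j^*y|\le\delta\|c\|_2$. If $j\in T$, then \eqref{eq:key}, \eqref{eq:col}
and $A\ge1$ give
\[
\frac{|\phi_j^*y|}{\|\phi_j\|_2}
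\ge(1-\delta)|c_j|-\delta\|c_{T\setminus\{j\}}\|_2
=|c_j|-\delta\bigl(|c_j|+\|c_{T\setminus\{j\}}\|_2\bigr)
\ge(3-\sqrt2)\,\delta\|c\|_2 .
\]
The last step uses~\eqref{h:c} and the Cauchy--Schwarz bound
$|c_j|+\|c_{T\setminus\{j\}}\|_2\le\sqrt2\,\|c\|_2$. As $3-\sqrt2>\frac32$ and
$\|\phi_j\|_2\ge\frac23$, we obtain $|\phi_j^*y|>\delta\|c\|_2$. Every index in
$T$ thus strictly outranks every index outside $T$, and $|T|\le L$ gives
$T\subseteq I^{(0)}$.

\subsection*{Step 2: If $T\subseteq I^{(k)}$, then this iteration gives $\hat c=c$}

Put $I=I^{(k)}$ and $u=\Phi_I^\dagger y$. Because $y=\Phi_Ic_I$, the least norm
property gives
\[
\Phi_I(u-c_I)=0\qquad\text{and}\qquad\|u\|_2\le\|c_I\|_2=\|c_T\|_2 .
\]
Suppose that $u_j\ne c_j$ for some $j\in T$. Then $\phi_j$ lies in the span of
the other columns of $\Phi_I$, so~\eqref{h:proj}, applied to $I\setminus\{j\}$,
yields
\[
\|\phi_j\|_2=\|P_{I\setminus\{j\}}\phi_j\|_2\le\delta/A\le\tfrac13,
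\]
contrary to~\eqref{eq:col}. Hence $u_T=c_T$, and $\|u\|_2\le\|c_T\|_2$ forces
the remaining entries of $u$ to vanish. So line~3 sets $\hat c_I=c_I$, line~4
gives $r=0$, and line~5 sets $\hat c$ to zero outside $I$. That is, $\hat c=c$.

\medskip
Steps~1 and~2 show that $\hat c=c$ after the first iteration. Whenever
$\hat c=c$, line~6 selects a set containing $T$, so Step~2 applies to every
later iteration as well.\qed

\end{document}
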